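# A Short Proof for the Canadian Traveller Problem on Parallel Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Canadian Traveller problem, edge costs are random and are revealed only on arrival at an endpoint. Karger and Nikolova stated that an optimal policy can be found in polynomial time on parallel paths with independent, identically distributed two-valued costs. We give a short proof for every fixed pair of cost values, with arbitrary probabilities and arbitrarily many paths. It rests on one observation: once retreating is costly enough, the traveller pays for every edge he sees. We also give counterexamples to two steps of the original proof. We do not obtain a polynomial bound when the number of paths and the ratio of two positive costs are both unbounded.

## 1 Introduction

The Canadian Traveller problem of Papadimitriou and Yannakakis [8] models a driver who has a map but discovers the state of each road only on reaching it. He must go from a source $S$ to a destination $T$ at least expected cost. On a graph of parallel paths, the whole difficulty is deciding when to abandon a path and which one to try next.

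The main result of Karger and Nikolova [5, Theorems 4 and 8] treats these graphs when costs take two values. Their proof describes the optimal policy through a chain of dominance arguments, and then encodes that description in a small Markov Decision Process (MDP). We shrink the graph instead, after which no description of the policy is needed.

**Our Results** We show that the final stretch of every path can be cut off (Lemma 1). When one cost is zero, this gives the optimal policy at once (Theorem 3). When the costs are $1$ and $K$, we can also discard the long paths (Lemma 2). The remaining paths have $O(K^2)$ edges each, so it suffices to count how many there are of each type. This gives polynomial time for every fixed $K$, and also for arbitrary $K$ with a fixed number of paths (Theorem 4). Sections 3 and 4 contain the entire proof.

The degree of this polynomial depends on $K$. A separate argument in the Appendix shows that, for every fixed distribution, $O(|E|)$ arithmetic operations suffice.

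In one respect we fall short of [5]. The bound of $O(|E|^5)$ states claimed there is independent of $K$, and we do not prove such a uniform bound. The argument in [5] does not establish it either. It assumes that shorter paths should be explored first, and that one should never turn back in front of a cheap edge. Section 5 shows that both assumptions are false.

**Related Work** The closest work is [5] and its conference version [7]. We know of no other proof of the result, and our statement numbers for it refer to [5]. We assume none of its lemmas, but borrow two devices from it: comparing policies by simulation, and summarizing a path by a few counts in an MDP state. The expectation in Lemma 1 is computed as in the usual proof of Wald's identity [9].

For edges that are either open or impassable, Bnaya, Felner and Shimony [2] solve the disjoint-path case, and Fried et al. [4] prove PSPACE-completeness on general graphs. The cost of retreating acts as a switching cost, and such costs are known to defeat index rules [1, 6]. The same effect drives our counterexamples. The Appendix adapts the *grade* of Dumitriu, Tetali and Winkler [3], a variant of the Gittins index.

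## 2 Problem formulation and Preliminaries

The graph consists of $k$ undirected paths from $S$ to $T$, disjoint except at their ends, with $n_1\le\dots\le n_k$ edges. The edge costs $X_e$ are independent and identically distributed, with mean $\mu$. An edge is *seen* when the traveller visits one of its endpoints, and its cost never changes.

An edge is *cheap* with probability $p\in(0,1)$ and *expensive* otherwise. After scaling, the two costs are either $0$ and $1$, or $1$ and $K>1$. In the first case we put $K=1$, so that $K$ always denotes the larger cost. Both $p$ and $K$ are rational.

A *policy* chooses each move from what has been seen so far, and must eventually reach the destination. A randomized policy is a mixture of deterministic ones. We may therefore use randomness when constructing policies and ignore it when proving lower bounds.

## 3 Shrinking a Disjoint-Path Graph

Fix an integer $0\le h<n_1$. Call the last $h$ edges of each path its *tail*, the other edges its *head*, and the far end of the head its *gate*. In the *star problem* we keep only the heads, and the goal is to reach any gate. For $h=0$ this is the original problem.

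**Lemma 1 (Tails).** *Suppose the traveller is at $S$, has seen no tail edge, and knows that every head has total cost at least $K$. Then it is optimal to solve the star problem optimally and walk straight from the gate reached to $T$.*

*Proof.* Until it first reaches a gate, any policy sees no tail edge and so acts as a policy for the star problem. Walking straight on from there costs $h\mu$ in expectation. It remains to show that, for every policy, the cost $C$ paid after the first arrival at a gate has expectation at least $h\mu$.

Let $R$ be the set of tail edges seen before arriving at $T$. We claim that in every realization
$$C\ \ge\ \sum_{e\in R}X_e .$$
On the path by which he reaches $T$, the traveller crosses every tail edge. On any other path that meets $R$, he crosses all its edges in $R$ except possibly the last, which costs at most $K$. He also walks back from that path's gate to $S$, which costs at least $K$. This proves the claim.

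A tail edge is unseen until it joins $R$, so the event $e\in R$ is determined by the other edges and is independent of $X_e$. Since $R$ contains a whole tail,
$$\mathbf E[C]\ \ge\ \sum_e \mu\,\mathbf{Pr}(e\in R)\ =\ \mu\,\mathbf E|R|\ \ge\ h\mu. \qquad\square$$

**Lemma 2 (Long heads).** *Suppose the costs are $1$ and $K$, and the shortest head has $\ell$ edges. Deleting all heads with more than $K\ell$ edges does not change the optimal cost of the star problem.*

*Proof.* Deletion cannot lower the optimal cost. Conversely, take any policy for the full star. Follow it in the smaller star, sampling imaginary costs for the deleted heads and waiting at $S$ while it is inside them. If it finishes on a deleted head, it has paid more than $K\ell$ that we have not. We then walk the shortest head at cost at most $K\ell$. $\square$

## 4 Optimal policies on Disjoint-path graphs

### 4.1 $(0,1)$ Bernoulli edges

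**Theorem 3.** *With costs $0$ and $1$, the following policy is optimal. Explore each path until an expensive edge is seen, stopping if $T$ is reached. Then take a path with the fewest unseen edges straight to $T$.*

*Proof.* The exploration and the return to $S$ are free, so they can precede any policy. If $T$ is reached, the cost is zero. Otherwise let $h$ be the least number of unseen edges on a path. All tails are unseen and every head contains an expensive edge, so Lemma 1 applies. Reaching a gate costs at least $1$, and on the chosen path it costs exactly $1$. $\square$

### 4.2 Positive Bernoulli edges

**Theorem 4.** *With costs $1$ and $K$, an optimal policy can be computed in polynomial time for every fixed $K$, the graph and $p$ being the input. The same holds for every fixed number of paths when $K$ is also part of the input.*

*Proof.* Put $h=\max\{0,\,n_1-\lceil K\rceil\}$. If $h>0$, every head has at least $\lceil K\rceil$ edges and Lemma 1 applies. So in either case it suffices to solve the star problem. The shortest head has at most $\lceil K\rceil$ edges, so by Lemma 2 we may assume that all heads have at most
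$$L=\min\{\lceil K\rceil^2,\ n_k\}$$
edges.

The *type* of a head records its numbers of seen cheap edges, seen expensive edges and unseen edges. There are at most $t=(L+1)^3$ types.

Nothing is learned between visits to new vertices, so we may assume that the traveller always goes directly to the first unvisited vertex of some head. On arrival, let his state consist of the multiset of types, the type of his current head, and the cost $x$ of the edge in front of him. If the seen edges of the current head have total cost $d$, he is at distance $d-x$ from $S$. He can

- step forward, at cost $x$; or
- go to the first unvisited vertex of another head, whose seen edges have total cost $d'$, at cost $d-x+d'$.

If the chosen head had no unseen edges, he is now at its gate. Otherwise he sees one new edge, cheap with probability $p$, and updates the state. Initially he is at $S$ and may regard any head as current, since $d=x$.

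This MDP describes the star problem exactly. It is acyclic, because the number of unseen edges decreases, so backward induction solves it. The number of states is at most
$$2t\cdot\min\{(k+1)^t,\ t^k\},$$
which is polynomial when either $K$ or $k$ is fixed. The values computed have polynomially many bits: each is at most $K|E|^2$, with denominator dividing $uv^{|E|}$, where $u$ and $v$ are the denominators of $K$ and $p$. $\square$

The same proof handles any fixed finite set of positive rational costs. Scale the least to $1$, call the greatest $K$, and let a type count the seen edges of each cost.

## 5 Nonoptimality of two natural rules

This section is not needed for the proof above. It explains why we avoid the policy structure used in [5].

**Lemma 5.** *Let $p=1/10$ and $K=1000$, and consider two paths whose first edges are cheap.*

1. *If they have two and three edges, every optimal policy enters the longer path first.*
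2. *If both have three edges, and the traveller enters one and sees that its second edge is cheap, every optimal policy turns back.*

*Proof.* Set $g=1$ in part 1 and $g=2$ in part 2. In both situations, one path $P$ consists of $g$ seen cheap edges followed by an unseen edge $X$, and the traveller stands $g-1$ edges along it. The other path $Q$ consists of a seen cheap edge followed by unseen edges $Y,Z$. We show that an optimal policy must see $Y$ before $X$.

One policy goes to $S$ and follows $Q$ while its edges are cheap. If it meets an expensive edge, it returns and takes $P$ to the end. As $\mu=900.1$, its expected cost is
$$(g-1)+0.01\cdot3+0.9\cdot2+0.09\cdot4+0.99(g+\mu)=892.289+1.99g .$$

Now take any policy that sees $X$ first, and condition on $X=K$, which has probability $0.9$. If the policy never sees $Y$, it pays at least $1000$. Otherwise it pays at least $g+2$ to see $Y$. After that it pays at least $K$ unless $Y$ and $Z$ are both cheap, and at least $K+g+1$ if both are expensive. Its conditional expected cost is then at least
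$$g+2+0.99K+0.81(g+1).$$
This number is below $1000$, so it is a lower bound in both cases. The unconditional expected cost is therefore at least $893.529+1.629g$, which exceeds $892.289+1.99g$ for $g=1,2$. $\square$

Part 1 contradicts Theorem 3 of [5] and the order of exploration used to prove its Theorem 8. Part 2 contradicts the first assertion of its Lemma 6. In both examples the traveller will probably finish on $P$, and he saves a round trip by leaving it for last.

## 6 Conclusion

For fixed cost values, the disjoint-path theorem follows from cutting off the tails, deleting the long heads and counting types. The order of exploration never has to be understood, and Section 5 shows that it can be unexpected. To our knowledge, it is open whether an optimal policy can be found in polynomial time when both $K$ and the number of paths are part of the input.

## References

[1] J. Banks and R. Sundaram. Switching costs and the Gittins index. *Econometrica*, 62:687–694, 1994.

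[2] Z. Bnaya, A. Felner, and S. E. Shimony. Canadian traveler problem with remote sensing. In *Proceedings of IJCAI*, 2009.

[3] I. Dumitriu, P. Tetali, and P. Winkler. On playing golf with two balls. *SIAM Journal on Discrete Mathematics*, 16(4):604–615, 2003.

[4] D. Fried, S. E. Shimony, A. Benbassat, and C. Wenner. Complexity of Canadian traveler problem variants. *Theoretical Computer Science*, 487:1–16, 2013.

[5] D. Karger and E. Nikolova. Exact algorithms for the Canadian Traveller problem on paths and trees. Manuscript of July 6, 2007; Technical Report MIT-CSAIL-TR-2008-004.

[6] J. Li and D. Liu. Multi-token Markov game with switching costs. In *Proceedings of SODA*, pages 1780–1807, 2022.

[7] E. Nikolova and D. Karger. Route planning under uncertainty: The Canadian Traveller problem. In *Proceedings of AAAI*, pages 969–974, 2008.

[8] C. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoretical Computer Science*, 84:127–150, 1991.

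[9] A. Wald. On cumulative sums of random variables. *Annals of Mathematical Statistics*, 15:283–296, 1944.

## Appendix

Here we move the dependence on the distribution out of the exponent.

**Theorem 6.** *Fix $p$ and $K>1$. Once the edges at $S$ have been seen, an optimal policy can be computed with $O(|E|)$ arithmetic operations, from an MDP with $O(k)$ states. The implied constants depend on $p$ and $K$.*

*Proof.* As in Theorem 4, we work in a star whose heads have at most $L=\lceil K\rceil^2$ edges.

*Step 1: some optimal policy walks straight to the gate after crossing an expensive edge.* This property is asserted in [5, Lemma 6]. We prove it by the argument of Lemma 1.

Call the first expensive edge of a head, together with everything beyond it, the *far part*. Follow an optimal policy $\pi$, but wait whenever it is inside a far part, supplying it with imaginary costs beyond the first expensive edge. If it finishes there, walk straight to that gate.

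Condition on the positions of the first expensive edges. Consider a far part with $m+1$ edges, on which $\pi$ finishes with probability $s$. We pay $(K+m\mu)s$ there in expectation. Let $R$ be the set of its last $m$ edges that $\pi$ sees. If $\pi$ finishes there, it pays at least $K+\sum_{e\in R}X_e$ on this part, and $|R|=m$. Otherwise it pays at least $\sum_{e\in R}X_e$, since recrossing the expensive edge covers the last edge seen. As in Lemma 1, its expected payment is at least $Ks+\mu\,\mathbf E|R|\ge(K+m\mu)s$. This proves Step 1.

Call a head *open* if all its seen edges are cheap, and *blocked* otherwise. An *excursion* is a rule for walking outward from $S$ along one head, visiting at least one new vertex, until it either reaches the gate (*success*) or decides to return directly to $S$.

By Step 1, we need only make excursions on open heads, or finish by walking the blocked head of least expected cost. This defines an MDP whose state, observed at $S$, is the count of each open type together with the best blocked type, if any. Each state has $O(1)$ actions and outcomes. The MDP is acyclic, since the number of unseen edges on open heads decreases. We show that its optimal policy stays within an explicit set of $O(k)$ states.

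*Step 2: grades.* For a type $\tau$, let $z(\tau)>0$ be the minimum of $\mathbf E[\text{cost}]/\mathbf{Pr}(\text{success})$ over its finitely many excursions that can succeed. Suppose a policy starting at $S$ pays $c_H$ in expectation on a head $H$ of type $\tau$, and finishes there with probability $s_H$. Then
$$c_H\ \ge\ z(\tau)\,s_H. \tag{1}$$
To see this, fix the costs on all other heads. If the policy visits no new vertex of $H$, the inequality is trivial. Otherwise, whether it ever passes a given vertex of $H$ depends only on the costs seen up to that vertex. Going directly to the farthest vertex it reaches, and returning unless that is the gate, is therefore an excursion. This excursion has the same success event and no greater cost. Averaging gives (1).

Write $(g,m)$ for the open type with $g$ seen and $m$ unseen edges. For $g,m\ge1$,
$$z(g,m)\ >\ z(g+1,m-1)\ \ge\ z(g,m-1). \tag{2}$$
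The second inequality holds because contracting a seen edge only lowers costs. For the first, take an excursion attaining $z(g,m)$ and condition on the cost of edge $g+1$. In either case the resulting rule can be run on type $(g+1,m-1)$ at no greater cost. Its conditional expected cost is thus at least $z(g+1,m-1)$ times its conditional success probability. When the edge is expensive this is strict: the rule either crosses it and pays extra, or pays a positive amount and never succeeds.

*Step 3: there is a constant $M$ such that, when $M$ heads have the same type $\sigma$, no optimal policy at $S$ begins by entering a head of greater grade.*

Put $z=z(\sigma)$, and take an excursion attaining $z$, with success probability $\rho$ and expected cost $z\rho$. Try it on the $M$ heads in turn, and if all attempts fail, walk any head to its gate. This *fallback* has expected cost at most
$$z\rho\sum_{j\ge0}(1-\rho)^j+\varepsilon=z+\varepsilon,\qquad\text{where }\varepsilon=(1-\rho)^MKL .$$

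Suppose a policy begins by entering a head $H$ of grade $z'>z$, so that $c_H\ge1$. Follow it, treating $H$ and the $M$ heads as imaginary, as in Lemma 2. If it finishes on one of them, run the fallback on the $M$ real heads. By (1), applied to all $M+1$ heads, the expected saving is at least
$$c_H-zs_H-\varepsilon\ \ge\ (1-z/z')\,c_H-\varepsilon\ \ge\ 1-z/z'-\varepsilon .$$
There are finitely many pairs of types, so a single large $M$ makes this positive for all pairs with $z'>z$.

*Step 4: counting states.* The count of an open type with $g\ge2$ starts at zero. It increases only by one at a time, through an excursion on a head whose grade was greater, by (2). By Step 3 it never exceeds $M$.

The counts of the types $(1,m)$ never increase. After the first excursion, let $m^*$ be the largest $m$ for which a head of type $(1,m)$ has been entered. For $m>m^*$ the count has its initial value. For $m<m^*$ it was below $M$ when type $(1,m^*)$ was entered, by (2) and Step 3, and it remains so.

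Thus, given $m^*$, one count lies in $\{0,\dots,k\}$ and the rest of the state has $O(1)$ possible values. Together with the initial state, this gives $O(k)$ states. Restrict the MDP to them, allowing only actions whose outcomes all finish or stay in the set. Walking straight to a gate is always allowed, and the optimal policy survives the restriction. Reading the graph takes $O(|E|)$ operations, and backward induction takes $O(k)$. $\square$
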